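\documentclass[onecolumn,10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\bx}{\overline{x}}
\newcommand{\tP}{\widetilde{P}}

\begin{document}

\title{Larger Later Is Better: A Sharp Formula for Learning Rate Schedules in Variance-Reduced SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
VR-SGD is the variant of SVRG that takes the average of an epoch as its snapshot and continues from the last iterate. Shang, who proposed it, suggested \emph{increasing} its learning rate over time, but analyzed only constant rates. We determine the effect of the schedule on $L$-smooth convex finite sums. For \emph{every} choice of epoch lengths and of per-epoch rates up to $1/(6L)$, one explicit product formula gives the worst-case error with suitably averaged snapshots. The upper and lower bounds differ only in two absolute constants, and the lower bound holds on least-squares problems. The formula shows that warm-up is \emph{necessary}. With $S$ snapshots and $T$ stochastic steps, the best non-increasing schedule has error $\Theta((ST)^{-1/2})$ if the epochs are equal and $\Theta(T^{-S/(S+1)})$ if their lengths are optimized. Increasing rates give $\Theta(T^{-1+2^{-S}})$. To reach accuracy $1/n$ on $n$ components, the three classes need $\Theta(\sqrt n)$, $\Theta(\log n/\log\log n)$ and $(1+o(1))\log_2\log_2 n$ passes. We also prove that no randomized first-order algorithm improves on the last count, even on least-squares problems, while the direct version of Katyusha for convex problems needs $\Omega(n^{1/4})$ passes.
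\end{abstract}}

\maketitle

\section{Introduction}
We study the finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\;F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are convex and $L$-smooth and $g$ is a convex regularizer. Ridge regression, Lasso and logistic regression have this form. We write $R$ for a bound on the initial distance to a minimizer, and we count $n$ component gradients as one \emph{pass}.

\subsection{Variance-Reduced SGD}
SVRG \cite{svrg} and Prox-SVRG \cite{proxsvrg} work in epochs. Each epoch computes the full gradient at a \emph{snapshot} and uses it to correct the stochastic gradients that follow. Shang \cite{shang} proposed VR-SGD, in which the snapshot is the average of the previous epoch and the iterates are never reset. His experiments suggest that this method tolerates large learning rates, and that it outperforms the accelerated method Katyusha \cite{katyusha}.

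\subsection{Increasing Learning Rates}
For objectives that are not strongly convex, Shang also proposed to use in epoch $s$ the rate
\begin{equation}\label{eq:shang}
\eta^{(s)}=\eta^{(1)}/\max\{\alpha,\,2/(s+1)\},\qquad 0<\alpha\le1,
\end{equation}
in the expectation that growth would speed up convergence. The theorems of \cite{shang} cover only constant rates, and its experiments show little gain from \eqref{eq:shang}. The journal version \cite{vrsgd} reports that varying rates perform about as well as momentum.

This leaves three questions. What is the worst-case error of a given schedule? Can increasing rates achieve something that no constant or decreasing schedule can? Is the resulting method provably competitive with more elaborate ones?

\subsection{Our Contributions}
Suppose that epoch $s$ has $m_s$ steps with rate $\eta^{(s)}$, and define
\begin{equation}\label{eq:phi}
\sigma_s=1+L\sum_{j\le s}m_j\eta^{(j)},\qquad
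\nu_s=m_s\big(L\eta^{(s)}\big)^2,\qquad
\Phi(\gamma)=\frac{1}{\sigma_S}\prod_{s=1}^S\max\Big\{1,\;\gamma\,\frac{\nu_s}{\sigma_{s-1}}\Big\}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item \emph{A formula for every schedule.} For rates up to $1/(6L)$, a simple averaged snapshot gives error at most $\frac32LR^2\Phi(6)$ on every problem \eqref{eq:prob} (Theorem~\ref{thm:upper}). For rates up to $2/L$, and $n$ at least the total number $T$ of steps, some least-squares problem forces error $2^{-8}LR^2\Phi(2^{-18})$ (Theorem~\ref{thm:lower}, which also covers smaller $n$). This lower bound applies to a class of snapshot rules that includes those of SVRG and VR-SGD.
\item \emph{Warm-up is necessary.} Optimizing the formula gives Table~\ref{tab}, in which every entry is a two-sided bound. For each fixed $S\ge2$, increasing rates are polynomially better than all non-increasing ones, however the snapshots are placed. The separation holds on a single problem, so tuning the schedule to the problem does not remove it.
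\item \emph{Nothing does better, even on least squares.} For fixed $S\ge1$ and $0<\theta<1$, VR-SGD with increasing rates has error $O(LR^2n^{-1+2^{-S}})$ after $S+\theta$ passes. This order is optimal on least-squares problems among all randomized first-order algorithms (Theorem~\ref{thm:all}). Katyusha does not attain it (Proposition~\ref{prop:kat}).
\end{itemize}

\begin{table}[h]
\centering
\caption{The best worst-case performance in each class of schedules (Theorem~\ref{thm:classes} and Corollary~\ref{cor:passes}).}
\label{tab}
\renewcommand\arraystretch{1.35}
\begin{tabular}{llcc}
\hline
Learning rates & Epoch lengths & Error divided by $LR^2$ & Passes for error $LR^2/n$\\
\hline
non-increasing & equal & $\Theta\big((ST)^{-1/2}\big)$ & $\Theta(\sqrt n)$\\
non-increasing & free & $\Theta\big(T^{-S/(S+1)}\big)$ & $\Theta(\log n/\log\log n)$\\
may increase & free & $\Theta\big(T^{-1+2^{-S}}\big)$ & $(1+o(1))\log_2\log_2 n$\\
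\hline
\end{tabular}
\end{table}

\section{Preliminary and Related Work}
We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm for matrix variables), $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. We always take $n\ge2$. The \emph{error} of a random point $x$ is $\E F(x)-F(x^*)$. Implied constants are absolute unless stated otherwise.

\subsection{Basic Assumptions}
\begin{assumption}[Smoothness]\label{a1}
Every $f_i$ is convex and has an $L$-Lipschitz gradient. The function $g$ is closed, proper and convex.
\end{assumption}
\begin{assumption}[Initial point]\label{a2}
$F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$ and $F(x_0)-F(x^*)\le LR^2/2$.
\end{assumption}
The last inequality is automatic if $g=0$, and otherwise one proximal gradient step ensures it. Worst cases are taken over all such problems, in all dimensions. A \emph{least-squares problem} is one with $g=0$ and $f_i(x)=\frac12\|B_ix-c_i\|^2$ for matrices $B_i$ and vectors $c_i$. In all proofs we rescale so that $L=R=1$.

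\subsection{Related Work}
The upper bounds in Table~\ref{tab} have close predecessors. Reddi \emph{et al.} \cite{reddi} used a constant rate of order $1/(L\sqrt n)$ for convex SVRG. MixedGrad \cite{mixed} and SVRG$^{++}$ \cite{svrgpp} lengthen the epochs geometrically, and SVRG$^{++}$ already combines an averaged snapshot with a last-iterate start. The accelerated method VRADA \cite{vrada} was the first to reach accuracy $1/n$ in $O(\log\log n)$ passes. The warm start of RECAPP \cite{recapp} does so by SVRG epochs with essentially the increasing rates \eqref{eq:best} below. We therefore do not claim that schedule as new. Our contributions are the two-sided formula, the proof that the increase cannot be avoided, and the lower bound for least squares.

Recent explanations of warm-up \cite{alimisis,liu} use generalized smoothness conditions, under which the curvature bound falls with the loss. Our separation occurs on quadratics, where the curvature is constant and the last iterate of gradient descent does not depend on the order of its step sizes.

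Woodworth and Srebro \cite{ws} proved the lower bound $\Omega(n+\sqrt{nLR^2/\epsilon})$ for randomized algorithms, using non-quadratic functions. It falls short of the upper bound of \cite{vrada,recapp} by a factor $\log\log n$ in the first term, as recalled in \cite{zhang}. The bound of Hannah \emph{et al.} \cite{hannah} uses quadratics but covers only oblivious algorithms. For a \emph{single} matrix, lower bounds against all randomized algorithms are given in \cite{chewi,derezinski,shamir}. Our Lemma~\ref{lem:lift} uses the rotational invariance argument of \cite{chewi}, together with a replication device that handles $n$ non-commuting matrices. The instance of Theorem~\ref{thm:all} is a branching form of Nesterov's chain \cite{nesterov}. The expansion in the proof of Theorem~\ref{thm:lower} is a Hoeffding decomposition, and similar expansions are used for least-squares SGD in \cite{bach}.

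\section{VR-SGD with a General Schedule}
In this section we specify the schedules and snapshot rules to which the analysis applies.

\subsection{The Algorithm}
Algorithm~\ref{alg} allows a different rate at every step. Its schedule and weights are fixed in advance. It uses $S+2T/n$ passes.

\begin{algorithm}[h]
\caption{VR-SGD with a general schedule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0=\tx^0$, epoch boundaries $0=T_0<\dots<T_S=T$, rates $\eta_1,\dots,\eta_T>0$, probability vectors $w^1,\dots,w^S$.
\FOR{$s=1,\dots,S$}
\STATE Compute $\nabla f(\tx^{s-1})$;
\FOR{$t=T_{s-1}+1,\dots,T_s$}
\STATE Draw $i_t\in[n]$ uniformly and independently of the past;
\STATE $v_t=\nabla f_{i_t}(x_{t-1})-\nabla f_{i_t}(\tx^{s-1})+\nabla f(\tx^{s-1})$;
\STATE $x_t=\arg\min_z\{\langle v_t,z\rangle+g(z)+\|z-x_{t-1}\|^2/(2\eta_t)\}$;
\ENDFOR
\STATE $\tx^s=\sum_{u=0}^{T_s}w^s_ux_u$;
\ENDFOR
\STATE \textbf{return} $\tx^S$.
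\end{algorithmic}
\end{algorithm}

Put $m_s=T_s-T_{s-1}$ and
\[
\sigma(t)=1+L\sum_{r\le t}\eta_r,\qquad \sigma_s=\sigma(T_s),\qquad \tau_s=\sigma_s-\sigma_{s-1},\qquad \nu_s=L^2\!\!\sum_{T_{s-1}<t\le T_s}\!\!\eta_t^2 .
\]
We define $\Phi$ from these quantities as in \eqref{eq:phi}. A schedule is \emph{regular} if its rates are at most $2/L$ and do not increase \emph{within} an epoch. They may change arbitrarily between epochs. A schedule is \emph{non-increasing} if $\eta_1\ge\dots\ge\eta_T$.

The factor $1/\sigma_S$ in $\Phi$ is the error bound of gradient descent with the same rates. The quantity $\nu_s$ measures the noise injected during epoch $s$. This noise is harmless while it is small compared with the elapsed time $\sigma_{s-1}$. Beyond that point the error is multiplied by their ratio, and no later epoch removes the factor.

\subsection{Iterate Averaging}
We call the weights \emph{admissible} if each $\tx^s$ puts total weight at most $1/2$ on the iterates $x_u$ with $\sigma(u)\le\sigma_s/2$. The last iterate $x_{T_s}$ is admissible. So are the epoch average and the overall average,
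\[
\bx^s=\frac{L}{\tau_s}\sum_{T_{s-1}<t\le T_s}\eta_tx_t,\qquad
\widehat x=\frac{\sum_{s=1}^S\tau_s\bx^s}{\sum_{s=1}^S\tau_s}.
\]
With one rate per epoch, the choice $\tx^s=\bx^s$ is Shang's VR-SGD. We keep this name when the output is $\widehat x$.

For arbitrary schedules we also use a rule in which a short epoch only partly replaces the old snapshot:
\begin{equation}\label{eq:rule}
\tx^s=(1-\theta_s)\tx^{s-1}+\theta_s\bx^s,\qquad \theta_s=\min\{1,\,2\tau_s/\sigma_s\}.
\end{equation}
It gives $\tx^s=\bx^s$ whenever $\tau_s\ge\sigma_{s-1}$. It is admissible: with $\theta_s=\tau_s/\sigma_s$ the weight of $x_0,\dots,x_t$ would be exactly $\sigma(t)/\sigma_s$, and raising $\theta_s$ only moves weight to later iterates.

\section{Convergence Analysis}
We first prove the two sides of the formula. We then optimize it over schedules, and finally compare the optimum with all algorithms.

\subsection{The Upper Bound for Every Schedule}
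The following variant of the standard one-step estimate has no term in $F(x_{t-1})$, so it can be summed under any schedule. Its proof is in Appendix A.

\begin{lemma}[One step]\label{lem:step}
If step $t$ lies in epoch $s$ and $\eta_t\le1/(3L)$, then, conditionally on the past,
\[
\E\big[\|x_t-x^*\|^2+2\eta_t(F(x_t)-F(x^*))\big]\le\|x_{t-1}-x^*\|^2+6L\eta_t^2\big(F(\tx^{s-1})-F(x^*)\big).
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let all rates be at most $1/(6L)$.
\begin{enumerate}
\item[(a)] With the rule \eqref{eq:rule}, the error of $\tx^S$ is at most $\frac32LR^2\Phi(6)$.
\item[(b)] Let the snapshots be $\bx^s$, and suppose that $6\nu_s\le\tau_{s-1}$ for all $s\ge1$, where $\tau_0=1$. Then the error of $\bx^S$ is at most $3LR^2/(4\tau_S)$, and the error of $\widehat x$ is at most $3LR^2/(2\sum_{s=1}^S\tau_s)$.
\end{enumerate}
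\end{theorem}

\begin{proof}
Let $D_s=\E\|x_{T_s}-x^*\|^2$, and let $\Delta_s$ and $\overline\Delta_s$ be the errors of $\tx^s$ and $\bx^s$. Then $D_0+\Delta_0\le3/2$. Summing Lemma~\ref{lem:step} over an epoch and using convexity gives
\begin{equation}\label{eq:epoch}
D_s+2\tau_s\overline\Delta_s\le D_{s-1}+6\nu_s\Delta_{s-1}.
\end{equation}

(a) By convexity, $\sigma_s\Delta_s\le(\sigma_{s-1}-\tau_s)_+\Delta_{s-1}+2\tau_s\overline\Delta_s$. The bound on the rates gives $6\nu_s\le\tau_s$, and hence $(\sigma_{s-1}-\tau_s)_++6\nu_s\le\max\{\sigma_{s-1},6\nu_s\}$. Together with \eqref{eq:epoch}, this yields
\[
D_s+\sigma_s\Delta_s\le\max\{1,\,6\nu_s/\sigma_{s-1}\}\,(D_{s-1}+\sigma_{s-1}\Delta_{s-1}).
\]
Iterating proves (a).

(b) Here $\overline\Delta_s=\Delta_s$. Summing \eqref{eq:epoch} gives $2\tau_S\Delta_S+\sum_{s=1}^{S-1}\tau_s\Delta_s\le D_0+\Delta_0$. Both claims follow, the second by convexity.
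\end{proof}

For example, with equal epochs of length $m$, part (b) applies to the rates
\begin{equation}\label{eq:best}
\eta^{(s)}=\frac{1}{6L\,m^{2^{-s}}}
\end{equation}
and gives error at most $\frac92LR^2m^{-1+2^{-S}}$ for every $S$.

\subsection{The Lower Bound for Every Schedule}
The hard problem consists of levels of decreasing curvature. An error of the snapshot on one level produces noise on the next, where it decays more slowly.

\begin{lemma}[A cascade of levels]\label{lem:inst}
Let $\frac14\ge h_0\ge\dots\ge h_k>0$ and $\beta^2=\frac14\min\{1,nh_k\}$. There are an orthogonal decomposition $\R^d=V_0\oplus\dots\oplus V_k$, with projections $\Pi_l$, and matrices $0\preceq A_i\preceq I$ such that $H=\frac1n\sum_iA_i$ and $N_i=A_i-H$ satisfy:
\begin{enumerate}
\item[(a)] $H=\sum_lh_l\Pi_l$;
\item[(b)] $\Pi_{l'}N_i\Pi_l=0$ if $|l-l'|>1$;
\item[(c)] $\frac1n\sum_i\|\Pi_{l+1}N_iy\|^2\ge\frac13h_l\beta^2\|y\|^2$ for $y\in V_l$ and $l<k$.
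\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=\lfloor n/2\rfloor$. Index an orthonormal basis $(e_w)$ by the words over $[q]$ of length at most $k$, and let the words of length $l$ span $V_l$. Label $2q$ of the components by pairs $i=(c,\pm)$ with $c\in[q]$, and put
\[
M_i=\sum_{|w|<k}a_{i,w}a_{i,w}^{\top},\qquad a_{i,w}=\sqrt{h_{|w|}/2}\;e_w\pm\beta e_{wc}.
\]
If $n$ is odd, let $M_i=0$ for the remaining component. The map $x\mapsto(a_{i,w}^\top x)_w$ has operator norm at most $8^{-1/2}+\frac12$, so $M_i\preceq\frac34I$.

The off-diagonal entries cancel in $\frac1n\sum_iM_i$. Its diagonal entries on level $l$ are at most $h_l/2+2\beta^2/n\le h_l$. Hence there is a diagonal matrix $0\preceq\Lambda\preceq\frac14I$ such that $A_i=M_i+\Lambda$ satisfies (a). Property (b) is clear. For $y\in V_l$ and $i=(c,\pm)$ we have $\Pi_{l+1}N_iy=\pm\beta\sqrt{h_l/2}\sum_wy_we_{wc}$. Since $2q/n\ge2/3$, (c) follows.
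\end{proof}

Let $Q(h_0,\dots,h_k)$ denote the least-squares problem with $f_i(x)=\frac12x^\top A_ix$ and with a unit vector $x_0\in V_0$. It has $x^*=0$ and $L=R=1$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a regular schedule and $n\ge2$, and let $\rho=\min\{1,n/\sigma_S\}$. There is a least-squares problem with $n$ components on which Algorithm~\ref{alg}, with any admissible weights, has error at least
\[
2^{-8}LR^2\,\Phi(2^{-16}\rho).
\]
\end{theorem}

\begin{proof}
Let $\gamma=2^{-16}\rho$, and let $j_1<\dots<j_k$ be the epochs $j$ with $\gamma\nu_j>\sigma_{j-1}$. Possibly $k=0$. Put $s_l=j_{l+1}-1$ for $l<k$, and $s_k=S$. Let $h_l$ be the power of two with
\[
\frac{1}{8\sigma_{s_l}}<h_l\le\frac{1}{4\sigma_{s_l}}.
\]
We use the problem $Q(h_0,\dots,h_k)$, for which $\beta^2\ge\rho/32$.

\emph{Step 1: an orthogonal expansion.} Let $s(t)$ be the epoch of step $t$. Then
\[
x_t=(I-\eta_tH)x_{t-1}+\zeta_t,\qquad \zeta_t=-\eta_tN_{i_t}\big(x_{t-1}-\tx^{s(t)-1}\big).
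\]
Put $\zeta_0=x_0$ and $w^0_0=1$, and define the polynomials
\[
P_{t,u}(h)=\prod_{t<r\le u}(1-\eta_rh),\qquad
\tP^s_t(h)=\sum_{u=t}^{T_s}w^s_uP_{t,u}(h),\qquad
G_{r,t}=P_{r,t-1}-\tP^{s(t)-1}_r .
\]
Then $x_u=\sum_{t\le u}P_{t,u}(H)\zeta_t$ and $\tx^s=\sum_t\tP^s_t(H)\zeta_t$. Therefore $\zeta_t=-\eta_tN_{i_t}\sum_{r<t}G_{r,t}(H)\zeta_r$ for $t\ge1$. Repeated substitution gives $\tx^S=\sum_{J\subseteq[T]}X_J$, where, for $J=\{t_1<\dots<t_p\}$ and $t_0=0$,
\[
X_J=\tP^S_{t_p}(H)\,\big[-\eta_{t_p}N_{i_{t_p}}G_{t_{p-1},t_p}(H)\big]\cdots\big[-\eta_{t_1}N_{i_{t_1}}G_{t_0,t_1}(H)\big]\,x_0 .
\]
The matrices $N_{i_t}$ are independent and have mean zero. The vector $X_J$ is linear in each of those with $t\in J$ and does not depend on the others. Distinct terms are thus orthogonal in expectation, and
\begin{equation}\label{eq:orth}
\E F(\tx^S)\ge\frac{h_k}{2}\,\E\|\Pi_k\tx^S\|^2=\frac{h_k}{2}\sum_J\E\|\Pi_kX_J\|^2 .
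\end{equation}
If $|J|=k$, then by Lemma~\ref{lem:inst}(a,b) the only way to reach $V_k$ is to rise one level at each factor. Independence and Lemma~\ref{lem:inst}(c) give
\begin{equation}\label{eq:path}
\E\|\Pi_kX_J\|^2\ge\tP^S_{t_k}(h_k)^2\prod_{l=1}^k\eta_{t_l}^2\,\frac{h_{l-1}\beta^2}{3}\,G_{t_{l-1},t_l}(h_{l-1})^2 .
\end{equation}

\emph{Step 2: windows.} For $j=j_l$, let $I_l$ be the set of steps $t$ with
\[
20\sigma_{j-1}\le\sigma(t-1)\le\sigma_j/2 .
\]
These steps lie in epoch $j$. We claim that
\begin{equation}\label{eq:window}
\sum_{t\in I_l}\eta_t^2\ge\nu_j/4 .
\end{equation}
The steps of epoch $j$ with $\sigma(t-1)\le\sigma_j/2$ form an initial segment, whose rates sum to at least $(\tau_j-\sigma_{j-1})/2$. The rates do not increase within the epoch, so the share of $\nu_j$ carried by this segment is at least its share of $\tau_j$. Since $\nu_j\le2\tau_j$, the segment carries at least $\nu_j/2-\sigma_{j-1}$.

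The steps of the epoch with $\sigma(t-1)<20\sigma_{j-1}$ have rates summing to at most $19\sigma_{j-1}+2\le21\sigma_{j-1}$, so they carry at most $42\sigma_{j-1}$. The sum in \eqref{eq:window} is therefore at least $\nu_j/2-43\sigma_{j-1}$. This proves the claim, because $\nu_j>2^{16}\sigma_{j-1}$.

\emph{Step 3: the snapshot retains what the iterate has forgotten.} Let $t_l\in I_l$ for $1\le l\le k$. For $0\le l\le k$ and $t_l\le u\le T_{s_l}$ we have $P_{t_l,u}(h_l)\ge1-h_l\sigma_{s_l}\ge3/4$. Every $u<t_l$ satisfies $\sigma(u)\le\sigma_{s_l}/2$, so by admissibility $w^{s_l}$ puts weight at least $1/2$ on $u\ge t_l$. Hence
\[
\tP^{s_l}_{t_l}(h_l)\ge3/8 .
\]
For $l<k$ we have $t_l\le T_{s_l}$ and $\sigma(t_{l+1}-1)\ge20\sigma_{s_l}$, so
\[
P_{t_l,t_{l+1}-1}(h_l)\le\exp(-19h_l\sigma_{s_l})\le e^{-19/8}<1/8 .
\]
Thus $|G_{t_l,t_{l+1}}(h_l)|\ge1/4$ for $l<k$, and $\tP^S_{t_k}(h_k)\ge1/4$.

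\emph{Step 4: summation.} Sum \eqref{eq:path} over $I_1\times\dots\times I_k$, and use \eqref{eq:orth} and \eqref{eq:window}:
\[
\E F(\tx^S)\ge\frac{h_k}{32}\prod_{l=1}^k\frac{\nu_{j_l}}{4}\cdot\frac{h_{l-1}\beta^2}{48}
\ge\frac{1}{256\,\sigma_S}\prod_{l=1}^k\frac{\rho\,\nu_{j_l}}{49152\,\sigma_{j_l-1}}\ge2^{-8}\Phi(\gamma).\qedhere
\]
\end{proof}

A regular schedule has $\sigma_S\le3T$. For $n\ge T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore place the worst-case error of the rule \eqref{eq:rule}, and that of the best admissible rule, between
\[
2^{-8}LR^2\,\Phi(2^{-18})\qquad\text{and}\qquad\tfrac32LR^2\,\Phi(6),
\]
for every regular schedule with rates at most $1/(6L)$. For fixed $S$ the two sides differ by a constant factor. At a logarithmic cost, the hard problem can be made independent of the schedule.

\begin{corollary}[One problem for all schedules]\label{cor:single}
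Given $S$, $T$ and $n\ge T$, there is one least-squares problem on which every regular schedule with at most $S$ epochs and $T$ steps, with any admissible weights, has error at least $2^{-8}LR^2\Phi(2^{-18})/(\log_2 (24T))^{S+1}$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:lower} uses only tuples of at most $S+1$ powers of two from $(1/(24T),1/4]$. The number $M$ of such tuples is at most $(\log_2(24T))^{S+1}$. Take the direct sum of the corresponding problems, with each initial vector scaled by $M^{-1/2}$. The algorithm acts separately and linearly on each summand.
\end{proof}

\subsection{Non-Increasing and Increasing Schedules}
It remains to optimize $\Phi$. The next lemma is proved in Appendix B.

\begin{lemma}[Minimizing the formula]\label{lem:opt}
Let $0<\gamma\le1/2$, and consider a regular schedule with $S$ epochs and at most $T$ steps.
\begin{enumerate}
\item[(i)] If $\sigma_S\le1+K\tau_1$, then $\Phi(\gamma)\ge1/(1+K\sqrt{m_1/\gamma})$.
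\item[(ii)] If the schedule is non-increasing, then $\Phi(\gamma)\ge\frac14(\gamma/T)^{S/(S+1)}$.
\item[(iii)] In all cases, $\Phi(\gamma)\ge\frac14(\gamma/T)^{1-2^{-S}}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Warm-up is necessary]\label{thm:classes}
Let $n\ge T$. Minimize the worst-case error of Algorithm~\ref{alg} over admissible weights and over regular schedules with $S$ epochs and at most $T$ steps. The optimal value is
\begin{enumerate}
\item[(i)] $\Theta(LR^2/\sqrt{ST})$ if the schedule must be non-increasing with epochs of equal length $m=T/S$;
\item[(ii)] $\Theta(LR^2\,T^{-S/(S+1)})$ if it must be non-increasing and $T\ge2^{S+1}$;
\item[(iii)] $\Theta(LR^2\,T^{-1+2^{-S}})$ if it may increase between epochs and $T\ge2^{S+1}$.
\end{enumerate}
The upper bounds are attained by VR-SGD and hold for every $n$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and Lemma~\ref{lem:opt}, with $K=S$ in (i). For the upper bounds we apply Theorem~\ref{thm:upper}(b). Each schedule below has $6\nu_1\le1$, so we check its hypothesis for $s\ge2$.

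(i) Use the constant rate $1/(6\sqrt m)$. Then $6\nu_s\le\tau_s=\tau_{s-1}$, and $\widehat x$ has error at most $9/(S\sqrt m)$.

(ii) Let $q=T^{1/(S+1)}\ge2$ and $m_s=\lfloor q^{s+1}/2\rfloor$, and use the constant rate $1/(12q)$. Then $\sum_sm_s\le T$ and $m_s\ge q^{s+1}/4$. Hence $m_s\le2qm_{s-1}$, which is the condition $6\nu_s\le\tau_{s-1}$. As $\tau_S\ge q^S/48$, the error is at most $36\,T^{-S/(S+1)}$.

(iii) Let $m_s=\lfloor2^{s-S-1}T\rfloor$ and $\eta^{(s)}=T^{-2^{-s}}/18$. Then $\sum_sm_s\le T$, $m_s\le3m_{s-1}$ and $18(\eta^{(s)})^2=\eta^{(s-1)}$, so $6\nu_s\le\tau_{s-1}$. As $m_S\ge T/4$, the error is at most $54\,T^{-1+2^{-S}}$.
\end{proof}

With two snapshots the three exponents are already distinct: $1/2$, $2/3$ and $3/4$. By Corollary~\ref{cor:single}, the gaps persist when the schedule is tuned with full knowledge of the problem.

\begin{corollary}[Passes]\label{cor:passes}
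Let $S$ and $T$ be unrestricted. As $n\to\infty$, the least number of passes that guarantees error $LR^2/n$ is $\Theta(\sqrt n)$ in class (i), $\Theta(\log n/\log\log n)$ in class (ii), and $(1+o(1))\log_2\log_2n$ in class (iii).
\end{corollary}

\begin{proof}
For the upper bounds use the three schedules above. In (i), take $m=n$ and $S=\lceil9\sqrt n\rceil$. In (ii), take $S=\lceil2\log n/\log\log n\rceil$ and $T=\lceil(36n)^{1+1/S}\rceil=O(n\sqrt{\log n})$. In (iii), take $T=108n$ and $S=\lceil\log_2\log_2T\rceil$.

Conversely, suppose that $P$ passes guarantee error $1/n$. Consider class (i). If $\sigma_S\le n$, then $\rho=1$, and Theorem~\ref{thm:lower} with Lemma~\ref{lem:opt}(i) gives $S\sqrt m=\Omega(n)$. If $\sigma_S>n$, then $\tau_1\ge\sigma_S/(2S)$ and $\nu_1\ge\tau_1^2/m$, so
\[
\Phi(2^{-16}\rho)\ge2^{-16}n\nu_1/\sigma_S^2\ge2^{-18}n/(S^2m).
\]
Again $S\sqrt m=\Omega(n)$. In both cases $P=S(1+2m/n)\ge S\sqrt{m/n}=\Omega(\sqrt n)$.

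In classes (ii) and (iii) we have $S\le P$, $T\le Pn$ and $\rho\ge1/(3P)$. Theorem~\ref{thm:lower} and Lemma~\ref{lem:opt} give $n^{1/(P+1)}=O(P^2)$ and $n^{2^{-P}}=O(P^2)$, respectively. These imply the stated bounds.
\end{proof}

Unequal epochs are needed only for the leading constant in class (iii). The rates \eqref{eq:best} with $m=9n$ already give $O(\log\log n)$ passes.

\subsection{Optimality among All Algorithms}
We now allow any randomized algorithm that adaptively makes at most $N$ queries $(i,x)$, each answered by $f_i(x)$ and $\nabla f_i(x)$. No span condition is imposed. Quadratics have no thresholds behind which coordinates could be hidden, so a query at a random point might reveal useful information. The next lemma shows that it does not, if the Hessians are replicated many times and rotated. Its proof is in Appendix C.

\begin{lemma}[Replication]\label{lem:lift}
Let $\varphi_i(\xi)=\frac12\|B_i\xi-c_i\|^2$ be $1$-smooth functions on $\R^D$ whose average $\varphi$ has a minimizer $\xi^*$ of norm one. Suppose that every finite sequence $\mathbf i$ of indices is assigned a set $Z(\mathbf i)\subseteq[D]$ such that:
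\begin{enumerate}
\item[(a)] $Z(\emptyset)=\emptyset$ and $Z(\mathbf i)\subseteq Z(\mathbf i\,i)$;
\item[(b)] if $\xi$ is supported on $Z(\mathbf i)$, then $\nabla\varphi_i(\xi)$ is supported on $Z(\mathbf i\,i)$;
\item[(c)] if $\mathbf i$ has length $N$ and $\xi$ is supported on $Z(\mathbf i)$, then $\varphi(\xi)-\varphi(\xi^*)\ge\delta$.
\end{enumerate}
Then every randomized algorithm with $N$ queries has error at least $\delta/2$ on some least-squares problem with $L=R=1$ in dimension $3(N+1)D^2$.
\end{lemma}

\begin{theorem}[All algorithms on least squares]\label{thm:all}
Let $S\ge1$, $J=S+1$ and $N<Jn$. Every randomized algorithm with $N$ queries has, on some least-squares problem with $n$ components, error at least
\[
\frac{LR^2}{20J}\Big(1-\frac{N}{Jn}\Big)^{J}\,\frac{n^{2^{-S}}-1}{n}.
\]
\end{theorem}

\begin{proof}
Define $b_0,\dots,b_S\ge1$ by $b_1=\sqrt n$ and $b_{j-1}=b_j^2-b_j+1$. Then $b_j\le b_{j-1}\le b_j^2$, so $b_S\ge n^{2^{-S}}$. Let $\lambda=(b_S-1)/n\le1$. Index the coordinates by the words over $[n]$ of lengths $1,\dots,J$, and let $\xi_\emptyset$ denote the constant $J^{-1/2}$. Put
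\[
\varphi_i(\xi)=\frac1{10}\sum_{|w|\le S}\Big(\xi_{wi}-\frac{b_{|w|}}{\sqrt n}\,\xi_w\Big)^2+\frac{\lambda}{10}\sum_{|w|=J}\xi_w^2 .
\]
Since $b_j\le\sqrt n$ for $j\ge1$, the Hessian has norm at most $(4+\lambda)/5\le1$.

Let $\xi^*_w=J^{-1/2}n^{-|w|/2}$, which defines a unit vector. At $\xi^*$, the derivative of $5\sum_i\varphi_i$ with respect to $\xi_w$ is
\[
\xi^*_w\,[\,1-b_{j-1}+b_j(b_j-1)\,]\quad\text{if }|w|=j\le S,\qquad
\xi^*_w\,[\,1-b_S+n\lambda\,]\quad\text{if }|w|=J.
\]
Both vanish, so $\xi^*$ minimizes $\varphi$.

Let $Z(\mathbf i)$ be the set of words of lengths $1,\dots,J$ that are subsequences of $\mathbf i$, not necessarily contiguous. If $\xi$ is supported on $Z(\mathbf i)$, the term of the first sum indexed by $w$ can be nonzero only if $w$ is empty or lies in $Z(\mathbf i)$. Hence (a) and (b) of Lemma~\ref{lem:lift} hold.

Let $\mathbf i$ have length $N$, and put $\ell=\lfloor N/J\rfloor$. Build a word letter by letter, matching each letter at its first occurrence after the previous match. At every stage, at least $n-\ell$ letters are absent from the next $\ell$ positions. Such a letter either cannot be matched or advances the match by at least $\ell+1$. Since $J(\ell+1)>N$, at least $(n-\ell)^J$ words of length $J$ lie outside $Z(\mathbf i)$. For $\xi$ supported on $Z(\mathbf i)$, it follows that
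\[
\varphi(\xi)-\varphi(\xi^*)\ge\frac{\lambda}{10}\sum_{|w|=J}(\xi_w-\xi_w^*)^2\ge\frac{\lambda}{10J}\Big(1-\frac{N}{Jn}\Big)^J .
\]
Lemma~\ref{lem:lift} now gives the theorem.
\end{proof}

Fix $S\ge1$ and $0<\theta<1$, and let $n\to\infty$. After $S+\theta$ passes, every algorithm has worst-case error $\Omega_{S,\theta}(LR^2n^{-1+2^{-S}})$ on least squares. By Theorem~\ref{thm:classes}(iii) with $T=\lfloor\theta n/2\rfloor$, VR-SGD attains this order on all problems \eqref{eq:prob}. Moreover, error $LR^2/n$ after $S$ passes requires $n^{2^{-S}}\le1+20(S+1)^{S+2}$, and hence $S\ge(1-o(1))\log_2\log_2n$. The last entry of Table~\ref{tab} is therefore optimal among all algorithms, including its leading constant.

\section{Comparisons}
We report no experiments. Instead we revisit two of the empirical comparisons in \cite{shang} from the worst-case point of view.

\subsection{Fixed and Varied Learning Rates}
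\begin{corollary}[Shang's schedule]\label{cor:shang}
Run VR-SGD for $S$ epochs of length $m$, with rates \eqref{eq:shang} not exceeding $2/L$ and with $n\ge mS$. Its worst-case error is
\[
\Omega\Big(LR^2\Big[\frac{\alpha}{S\sqrt m}+\frac{1}{S^2\sqrt m}+\frac{1}{Sm}\Big]\Big).
\]
For $\alpha=m^{-1/2}$ and $\eta^{(1)}=\alpha/(9L)$, the output $\widehat x$ attains this order.
\end{corollary}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:lower}, Lemma~\ref{lem:opt}(i) with $K=\min\{S/\alpha,S^2\}$, and $\Phi\ge1/(3mS)$. For the stated parameters, $6\nu_1\le1$, and $6\nu_s\le\frac23\tau_s\le\tau_{s-1}$ for $s\ge2$. Also $\sum_s\tau_s\ge\frac1{18}S\sqrt m\min\{\sqrt m,S/2\}$. Theorem~\ref{thm:upper}(b) applies.
\end{proof}

Thus the value $\alpha=0.2$ suggested in \cite{shang} gains at most a constant factor over the best constant rate, which is consistent with the small differences observed there. With $\alpha=m^{-1/2}$, the same rule has an error bound that decays as $1/S^2$, without momentum, for about $\sqrt m$ epochs.

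\subsection{VR-SGD and Katyusha}
Katyusha$^{\rm ns}$ \cite{katyusha} is the direct version of Katyusha for convex problems. For $g=0$ it starts from $y_0=z_0=\tx^0=x_0$ and uses epochs of length $2n$. In epoch $s\ge1$, with $\omega_s=2/(s+3)$, it sets
\[
x_t=\omega_sz_{t-1}+\tfrac12\tx^{s-1}+(\tfrac12-\omega_s)y_{t-1},\qquad
z_t=z_{t-1}-\frac{v_t}{3\omega_sL},\qquad
y_t=x_t+\omega_s(z_t-z_{t-1}).
\]
Here $v_t$ is the SVRG estimator at $x_t$, and $\tx^s$ is the average of the $y_t$ in the epoch.

\begin{proposition}\label{prop:kat}
For $n\ge16$ and $S\ge1$, there is a least-squares problem on which the output $\tx^S$ of Katyusha$^{\rm ns}$ has error $\Omega(LR^2/S^4)$.
\end{proposition}

The proof is in Appendix D. This method thus needs $\Omega(n^{1/4})$ passes for error $LR^2/n$, against $O(\log\log n)$ for VR-SGD. The proposition concerns the published parameters. It does not apply to later accelerated methods such as \cite{vrada,recapp}, and momentum remains useful for errors far below $LR^2/n$.

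\section{Conclusions}
The product formula \eqref{eq:phi} describes the worst-case effect of a learning rate schedule under progressive variance reduction. A larger rate helps exactly as long as the noise $\nu_s$ stays below the elapsed time $\sigma_{s-1}$, up to constants. The best schedule must therefore increase. With such a schedule, VR-SGD reaches accuracy $LR^2/n$ in an asymptotically optimal number of passes.

The results have three limits. The formula concerns predetermined schedules with rates of order at most $1/L$, and its constants are not optimized. The hard problems are high-dimensional, and their components have high rank. Finally, we have not determined the corresponding formula for a prescribed condition number.

\section*{Appendix A: Proof of Lemma~\ref{lem:step}}
\begin{proof}
Write $x,x^+,v,\eta,\tx$ for $x_{t-1},x_t,v_t,\eta_t,\tx^{s-1}$, and put $V(y)=\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x^*)\|^2$. A convex $1$-smooth function satisfies \cite[Theorem 2.1.5]{nesterov}
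\[
f_i(z)\ge f_i(y)+\langle\nabla f_i(y),z-y\rangle+\tfrac12\|\nabla f_i(z)-\nabla f_i(y)\|^2 .
\]
Average this over $i$ for $(y,z)=(x,x^*)$ and for $(y,z)=(x^*,\tx)$. Since $-\nabla f(x^*)\in\partial g(x^*)$, we obtain
\begin{equation}\label{eq:coco}
f(x)+\langle\nabla f(x),x^*-x\rangle\le f(x^*)-\tfrac12V(x),\qquad V(\tx)\le2\big(F(\tx)-F(x^*)\big).
\end{equation}
Also $\E v=\nabla f(x)$ and $\E\|v-\nabla f(x)\|^2\le\E\|\nabla f_i(x)-\nabla f_i(\tx)\|^2\le2V(x)+2V(\tx)$.

The subproblem defining $x^+$ is $(1/\eta)$-strongly convex, so
\[
\langle v,x^+-x^*\rangle+g(x^+)-g(x^*)\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2-\|x^+-x\|^2}{2\eta}.
\]
Add the bound $f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\frac12\|x^+-x\|^2$, and apply Young's inequality to $\langle\nabla f(x)-v,x^+-x\rangle$. This gives
\[
F(x^+)\le g(x^*)+f(x)+\langle v,x^*-x\rangle+\frac{\eta\|v-\nabla f(x)\|^2}{2(1-\eta)}+\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2\eta}.
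\]
Take expectations and use \eqref{eq:coco}. Since $\eta/(1-\eta)\le3\eta/2\le1/2$, the coefficient of $V(x)$ is nonpositive, and the term in $V(\tx)$ is at most $3\eta(F(\tx)-F(x^*))$. Multiplying by $2\eta$ gives the lemma.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:opt}}
\begin{proof}
We use $\nu_s\ge\tau_s^2/m_s$ and $\sigma_S\le3T$, and we write $\Phi=\Phi(\gamma)$.

(i) With $y=\tau_1\sqrt{\gamma/m_1}$ we have $\Phi\ge\max\{1,y\}/(1+Ky\sqrt{m_1/\gamma})$, which implies the claim.

(ii) If $\sigma_S\le2$, then $\Phi\ge1/2$. Otherwise let $t^*\ge1$ be the first step with $\sigma(t^*)\ge\sigma_S/2$. The rates from step $t^*$ onward sum to more than $\sigma_S/2$. By monotonicity, $\eta_t\ge a:=\sigma_S/(2T)$ for all $t\le t^*$.

Put $\sigma'_s=\sigma(\min\{T_s,t^*\})$ and $r_s=\sigma'_s/\sigma'_{s-1}$. Then $\nu_s/\sigma_{s-1}\ge a(r_s-1)$, because $\sigma_{s-1}=\sigma'_{s-1}$ whenever $r_s>1$. Since $\gamma a\le1$, the $s$-th factor of $\Phi$ is at least
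\[
\tfrac12\big(1+\gamma a(r_s-1)\big)\ge\tfrac12\gamma a\,r_s .
\]
As $\prod_sr_s=\sigma(t^*)\ge\sigma_S/2$, we obtain $\Phi\ge\frac12(\gamma\sigma_S/(4T))^S$. Multiplying by $\Phi^S\ge\sigma_S^{-S}$ gives $\Phi^{S+1}\ge\frac12(\gamma/(4T))^S$, which implies (ii).

(iii) Let $\Phi_s$ be the formula for the first $s$ epochs, with $\Phi_0=1$. Then
\[
\Phi_s=\Phi_{s-1}\max\{\sigma_{s-1},\gamma\nu_s\}/\sigma_s\qquad\text{and}\qquad\Phi_s\ge1/\sigma_s .
\]
Multiplying gives $\Phi_s^2\ge\Phi_{s-1}\max\{\sigma_{s-1},\gamma\tau_s^2/T\}/\sigma_s^2$. If $\tau_s\ge\sigma_s/2$, the right side is at least $\Phi_{s-1}\gamma/(4T)$. Otherwise $\sigma_{s-1}>\sigma_s/2$, and it is at least $\Phi_{s-1}/(6T)\ge\Phi_{s-1}\gamma/(4T)$. By induction, $\Phi_S\ge(\gamma/(4T))^{1-2^{-S}}$.
\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Let $M=(N+1)D$ and $K=3M$, and fix a unit vector $e\in\R^K$. Identify $\R^d$ with the space of $D\times K$ matrices. Let $U$ be a Haar-distributed orthogonal map of this space, and put
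\[
f_i(x)=\tfrac12\|B_iX-c_ie^\top\|^2,\qquad X=U^{-1}x,\qquad x_0=0 .
\]
These functions are $1$-smooth, and their average is minimized at the unit vector $U(\xi^*e^\top)$. It suffices to bound the error averaged over $U$. We may therefore fix the random seed of the algorithm and assume that it makes exactly $N$ queries $(i_t,x_t)$. Let $x_{N+1}$ be its output. Put $Z_t=Z(i_1\dots i_t)$ for $t\le N$, and $Z_{N+1}=Z_N$.

\emph{Revealing $U$.} We construct subspaces $\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_{N+1}\subseteq\R^K$. At time $t$ we reveal $U$ on
\[
E_t=\{Y+\xi e^\top:\ \text{the rows of $Y$ lie in $W_t$, and $\xi$ is supported on $Z_t$}\}.
\]
We maintain two properties. The revealed data determine all answers so far. Given these data, $U$ is uniform among the orthogonal maps with the revealed restriction to $E_t$. Both hold at time $0$. By invariance of the Haar measure, the second property is preserved when we reveal the image of a subspace, or the preimage of a vector, that is determined by the data revealed before.

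At time $t$, the query is determined by the revealed data. Split $x_t=x'+x''$ with $x'\in UE_{t-1}$ and $x''\perp UE_{t-1}$. Then $U^{-1}x'\in E_{t-1}$ is known. Reveal $U^{-1}x''$, which is either zero or uniform on a sphere in $E_{t-1}^\perp$. Let $W_t$ be spanned by $W_{t-1}$ and the $D$ rows of $U^{-1}x''$. Then
\begin{equation}\label{eq:form}
U^{-1}x_t=Y+\xi e^\top,\quad\text{with the rows of $Y$ in $W_t$ and $\xi$ supported on $Z_{t-1}$.}
\end{equation}
Now reveal $U$ on $E_t$, which contains $E_{t-1}$ and $U^{-1}x''$. For $t\le N$, the value $f_{i_t}(x_t)$ is determined by \eqref{eq:form}. By hypothesis (b), the gradient
\[
\nabla f_{i_t}(x_t)=U\big(B_{i_t}^\top B_{i_t}Y+\nabla\varphi_{i_t}(\xi)e^\top\big)
\]
is the image of a known element of $E_t$. Both properties are thus maintained.

\emph{The subspaces nearly miss $e$.} If $x''\ne0$, then $U^{-1}x''$ is distributed as a positive multiple of a standard Gaussian element of $E_{t-1}^\perp$. Such a matrix has independent rows. The rows indexed by $Z_{t-1}$ are standard Gaussian in $W_{t-1}^\perp\cap e^\perp$, and the others are standard Gaussian in $W_{t-1}^\perp$.

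Add the rows to the current subspace $W$ one at a time, beginning with the first kind. Rows of the first kind do not change the projection $\Pi_We$. A row of the second kind adds a direction that is uniform in the current $W^\perp$, whose dimension is at least $K-M=2M$. It therefore raises $\|\Pi_We\|^2$ by at most $1/(2M)$ in expectation. At most $M$ rows are added in all. Hence the projection $e'$ of $e$ onto $W_{N+1}^\perp$ satisfies $\E\|e'\|^2\ge1/2$.

\emph{The error.} Let $H$ be the Hessian of $\varphi$, and write the output as in \eqref{eq:form}. Projecting the rows onto $W_{N+1}^\perp$ removes $Y$ and does not increase the norm, so
\[
F(x_{N+1})-F(x^*)=\tfrac12\big\|H^{1/2}\big(Y+(\xi-\xi^*)e^\top\big)\big\|^2
\ge\tfrac12\|H^{1/2}(\xi-\xi^*)\|^2\,\|e'\|^2\ge\delta\|e'\|^2,
\]
by hypothesis (c). Taking expectations proves the lemma.
\end{proof}

\section*{Appendix D: Proof of Proposition~\ref{prop:kat}}
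\begin{proof}
Use $Q(h_0,h_1)$ with $h_0=1/4$ and $h_1=3/(8nS^2)$, so that $\beta^2=nh_1/4$. We have $v_t=Hx_t+N_{i_t}(x_t-\tx^{s-1})$. As in Step 1 of Theorem~\ref{thm:lower}, the output is a sum of orthogonal terms $X_J$. We keep those with $J=\{t\}$ and $9\le t\le n$. Such a term is obtained by running the noise-free recursion up to step $t$, adding $-\frac23N_{i_t}(x_t-x_0)$ to $z_t$, and propagating this perturbation without noise.

In the first epoch $\omega_1=1/2$, and the noise-free recursion gives $x_t=(11/12)^{t-1}x_0$. Hence $x_t-x_0$ lies in $V_0$ and has norm at least $1/2$ for $t\ge9$.

Consider the scalar response on $V_1$ to a unit perturbation of $z_t$. Since $y_u=\omega_sz_u+\frac12\tx^{s-1}+(\frac12-\omega_s)y_{u-1}$, all the points $x_u$, $y_u$ and $\tx^s$ are convex combinations of the $z$-iterates computed so far. The step sizes of the $z$-update sum to $nS(S+7)/6\le\frac43nS^2=1/(2h_1)$. By induction, all responses lie in $[0,1]$, and the response of $z_u$ is at least $1/2$ for $u\ge t$. The response of $y_u$ is then at least $1/4$ for $t\le u\le2n$, so that of $\tx^1$ is at least $1/8$. By induction again, all later $y_u$ and $\tx^s$ have response at least $1/8$. Lemma~\ref{lem:inst}(c) now gives
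\[
\E F(\tx^S)\ge\frac{h_1}{2}\,(n-8)\cdot\frac1{64}\cdot\frac49\cdot\frac{h_0\beta^2}{3}\cdot\frac14=\Omega\big((nh_1)^2\big)=\Omega(S^{-4}).\qedhere
\]
\end{proof}

\end{document}
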